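# How Fast Should the Threshold Fall? The Implicit Bias of Dynamic Thresholding

Claude

*Autonomous unpublished manuscript*

## Abstract

Dash trains a classifier on the pseudo-labeled examples whose loss is below a threshold, and it lowers this threshold during training. We ask which classifier results, and how the answer depends on the speed of the threshold. For the cross-entropy loss and an $L$-homogeneous network there is a critical schedule, of order $1/(t\log^{2-2/L}t)$ at constant step size. Under this schedule, every limit of the rescaled iterates is a max-margin stationary point for the examples it keeps, and every dual multiplier is at most an explicit cap. This holds for mini-batch SGD on ReLU networks, with no separability assumption. Conversely, every nondegenerate local solution below the cap attracts an open set of full-batch runs. The cap limits memorization. On a high-dimensional Gaussian mixture, slow schedules admit all $2^n$ labelings as limits, while a critical schedule admits only the true labeling and its negative. In the same model we find the sharp range of schedules that correct memorized pseudo labels.

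## 1 Introduction

Many semi-supervised learning (SSL) methods train on their own predictions and use a threshold to decide which predictions to trust. FixMatch (Sohn et al., 2020) keeps the threshold fixed. Dash (Xu et al., 2021) keeps an example at step $t$ only if its loss is at most a decreasing threshold $\rho_t$. Xu et al. observed that this rule admits many wrong pseudo labels early in training and sheds them later.

It is not obvious why it should shed them. A large model can drive the loss of a wrong label to zero, just as it does for a correct one. Whether the label is ever dropped depends on a race between its loss and the threshold. The analysis of Xu et al. does not decide this race, because it assumes that the value zero is attained, and cross-entropy is always positive. We therefore study the following question.

<p align="center"><b>Which classifier does a falling threshold select, and how fast should it fall?</b></p>

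The answer is governed by one number $c$, computed from the step sizes and thresholds. For a linear model with step size $\eta$ and threshold $\rho_t=A/t$, it equals $\eta A$.

- If $c$ is finite, every limit is a Karush–Kuhn–Tucker (KKT) point of the max-margin problem for the kept examples, and no example has a multiplier above $c/N$ (Theorem 1). Here $N$ is the number of examples over which the gradient is averaged.
- The cap is sharp: nondegenerate local solutions below it are attained (Theorem 2).
- If $c=0$, as for the geometric schedule of Dash with constant step size, training halts after finitely many updates.
- If the threshold is fixed or falls slowly, there is no cap. For a linear model, every separable labeling can be a limit.

For $L\ge3$, the first and third statements require that the rescaled iterates do not diverge, and we give a sufficient condition for this. A small cap means that the label of each kept example is already implied by the other kept examples (Corollary 1). Theorems 3 and 4 work out the consequences for a Gaussian mixture.

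## 2 Related Work

Thresholds that change during training are now common in SSL (Zhang et al., 2021; Wang et al., 2023; Liu et al., 2026). Self-training has error bounds under expansion assumptions (Wei et al., 2021) and in mixture models (Frei et al., 2022). Selection by small loss has been analyzed as a defense against outliers (Shen and Sanghavi, 2019; Shah et al., 2020; Haddock et al., 2026). To our knowledge, this literature does not describe the limiting classifier as a function of the schedule.

Without selection, the limit is well studied. Gradient descent on separable data converges in direction to the hard-margin support vector machine, or SVM (Soudry et al., 2018). Homogeneous networks approach KKT points once they fit the data (Lyu and Li, 2020; Ji and Telgarsky, 2020), and there are analogues for other optimizers (Gronich and Vardi, 2026). The closest work is that of Schechtman and Schreuder (2025). They treat SGD on nonsmooth homogeneous networks, on the event that the normalized margin of the whole sample stays bounded away from zero. In all these results every label is fitted, and the algorithm imposes no cap on the multipliers. Like Schechtman and Schreuder, we apply the differential inclusion method of Benaïm et al. (2005) and Davis et al. (2020) to rescaled iterates.

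Bounded multipliers and abandoned examples are familiar from explicitly regularized classifiers, such as the ramp-loss SVM (Collobert et al., 2006) and the $L_{0/1}$-SVM (Wang et al., 2022). BrownBoost (Freund, 2001) gives up on examples that fall behind a moving target. Our contribution is to show that an unregularized network reaches such points through the motion of the threshold alone, and to identify the cap exactly.

## 3 Preliminary and Background

### 3.1 Problem Setting

Let $x_1,\dots,x_n$ be the unlabeled examples and $p(w;x)\in\mathbb R^K$ the logits. Write $f_{iy}(w)$ for the cross-entropy loss of $x_i$ with label $y$. Each example has a set $Y_i$ of admissible labels. It is a single label if pseudo labels are frozen, and all $K$ labels if they are recomputed at every step.

We always take $0<\rho_t<\log2$. Then only the predicted label can pass the threshold, so in both cases the selected set is
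$$S_t=\{(i,y): y\in Y_i,\ f_{iy}(w_t)\le\rho_t\}.$$
The selection stage of Dash is
$$w_{t+1}=w_t-\frac{\eta_t}{D_t}\sum_{i\in B_t}\ \sum_{y:(i,y)\in S_t}\nabla f_{iy}(w_t).\tag{1}$$
The batch $B_t$ is the whole pool or a fresh uniform sample of any prescribed size. Xu et al. use two divisors, and we allow both.

- $D_t=|B_t|$, as in their loss (13). In this case put $N=n$.
- $D_t$ is the number of selected examples in $B_t$ (or 1 if there are none), as in their gradient (18). In this case put $N=\max\{1,\liminf_t|S_t|\}$.

The labeled data enter only through $w_1$, which is arbitrary. We say that a run *halts* if $S_t$ is empty for all large $t$.

For a triple $a=(i,y,k)$ with $y\in Y_i$ and $k\ne y$, define the margins
$$\psi_a(w)=p_y(w;x_i)-p_k(w;x_i),\qquad \psi_{iy}(w)=\min_{k\ne y}\psi_{(i,y,k)}(w).$$
Let $s_a(w)$ be the softmax probability of class $k$ at $x_i$. Then
$$-\nabla f_{iy}(w)=\sum_{k\ne y}s_a(w)\,g_a,\qquad g_a\in\partial\psi_a(w).\tag{2}$$
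At nonsmooth points we take (2) as the definition, where $\partial$ is the Clarke subdifferential.

### 3.2 Gradient Descent: The Limit under Slow Thresholds

In the *binary linear model*, labels are $\pm1$ and the margin is $y\langle w,x\rangle$. Let $X$ be the matrix with rows $x_i$. Fix a separable labeling $\hat y$, and let $\hat w=\sum_i\alpha_i\hat y_ix_i$ be its hard-margin SVM. Let $u_s$ be gradient descent on the average loss, from any start, with step $\eta<8n/\|X\|^2$. We use the following results of Soudry et al. (2018, Theorems 3–5 and Lemma 12).

**(S1)** $u_s/\log s\to\hat w$, and the loss is $O(1/s)$.

**(S2)** For almost every data set, the support vectors are linearly independent and have $\alpha_i>0$. If they also span the data, then $(\eta s/n)\,e^{-\hat y_i\langle u_s,x_i\rangle}\to\alpha_i$ for each of them.

Suppose that $t\rho_t\to\infty$, as for a fixed threshold. Start full-batch Dash at a late time $t_0$ from $u_{t_0}$. By (S1), no example is ever rejected, so the direction converges to that of $\hat w$. If the $x_i$ are linearly independent and labels are recomputed, all $2^n$ labelings are therefore limits.

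## 4 Dash with a Critical Threshold

By (S2), a support vector has loss about $n\alpha_i/(\eta t)$. A threshold $c/(\eta t)$ should therefore reject it when $\alpha_i>c/n$. This calculation is only a guide, since a rejection changes all the other multipliers and rejected examples can return.

To state the general result, let the network be homogeneous of degree $L$ and put
$$m_t=\log\frac1{\rho_t},\qquad r_t=m_t^{1/L},\qquad v_t=\frac{w_t}{r_t}.$$
In the coordinates $v_t$, the threshold sits at margin approximately 1. Define
$$h_t=1-\frac{r_t}{r_{t+1}},\qquad c_t=\frac{\eta_t\rho_t\,r_t^{L-1}}{r_{t+1}-r_t},\qquad c=\limsup_{t\to\infty}c_t .\tag{3}$$
The number $c_t$ compares the largest step that selected examples can produce with the growth needed to keep up with the threshold. When $h_t\to0$ we have $c_t\sim L\eta_t\rho_tm_t^{2-2/L}/(m_{t+1}-m_t)$, which gives the following values.

| Threshold $\rho_t$ for large $t$ | Step $\eta_t$ | $c$ |
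|---|---|---|
| $\gamma^{-t}$ with $\gamma>1$, or $t^{-\nu}$ with $\nu>1$ | $\eta$ | $0$ |
| $A/(t\log^{2-2/L}t)$ | $\eta$ | $L\eta A$ |
| $\gamma^{-t}$ with $\gamma>1$ | $A/(\rho_tm_t^{2-2/L})$ | $LA/\log\gamma$ |
| $t^{-\nu}$ with $0<\nu<1$ | $\eta$ | $\infty$ |

Next we describe the limits. A point $v$ *keeps* the pairs in $S(v)=\{(i,y):y\in Y_i,\ \psi_{iy}(v)\ge1\}$. A triple $a=(i,y,k)$ is *tight* at $v$ if $\psi_a(v)=\psi_{iy}(v)=1$. For $b\ge0$, let $\mathcal N_b(v)$ be the set of vectors
$$\sum_{a\text{ tight at }v}\alpha_ag_a,\qquad g_a\in\partial\psi_a(v),\quad\alpha_a\ge0,\quad \alpha_i:=\sum_{y,k}\alpha_{(i,y,k)}\le b\ \text{ for all }i,$$
and let
$$Z_b=\{v: v\in\mathcal N_b(v)\}.$$
Thus $v\in Z_b$ means that $v$ is a KKT point of
$$\min_u\tfrac12\|u\|^2\quad\text{subject to}\quad\psi_{(i,y,k)}(u)\ge1\ \text{ for all }(i,y)\in S(v),\ k\ne y,$$
and that no example has total multiplier above $b$. Note that $0\in Z_b$. In a soft-margin SVM, an example that violates the margin has the largest allowed multiplier. Here it has multiplier zero.

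## 5 Convergence Result

**Assumption 1.** Each $p(\cdot\,;x_i)$ is locally Lipschitz, semialgebraic, and positively homogeneous of integer degree $L\ge1$.

This covers linear models and bias-free ReLU networks with $L$ layers.

**Assumption 2.** The sequences $\eta_t>0$ and $\rho_t$ are deterministic, $\rho_t$ decreases strictly to 0, $\sum_th_t^2<\infty$, and $c<\infty$.

This holds in the first three rows of the table. Nothing is assumed about the data or the pseudo labels. All proofs are in the Appendix.

**Theorem 1.** *Under Assumptions 1 and 2, for any $w_1$, almost surely either $\|v_t\|\to\infty$ or the following statements hold.*

1. *The norm $\|v_t\|$ converges, and every limit point of $v_t$ lies in $Z_{c/N}$.*
2. *If $v_t\to0$, and in particular if $c=0$, the run halts.*
3. *If $p$ is linear in $w$, then $v_t$ converges.*

*The alternative $\|v_t\|\to\infty$ never occurs if $L\le2$. For $L\ge3$, it does not occur if $\sup_th_t$ is below a positive constant depending only on the network, the data, $\|v_1\|$ and $\sup_tc_t$.*

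**Remark.** With $D_t=|B_t|$, the proof remains valid if further examples are discarded by any rule. It therefore covers finitely many strong augmentations, each treated as an example, with pseudo labels taken from a weak augmentation.

For the converse, call $v\ne0$ *regular for the cap $b$* if its set $\mathcal T$ of tight triples satisfies three conditions:

- for $a\in\mathcal T$, the set $\partial\psi_a(v)$ is a single vector $g_a$, and these vectors are linearly independent;
- $v=\sum_{a\in\mathcal T}\alpha_ag_a$, with all $\alpha_a>0$ and all $\alpha_i<b$;
- $v$ is a strict local minimizer of the norm on $\{u:\psi_a(u)=1\text{ for all }a\in\mathcal T\}$.

**Theorem 2.** *Under Assumptions 1 and 2, suppose that the batches are full, $c_t\to c>0$, and $\rho_{t+1}/\rho_t\to1$. Put $b=c/n$ for the first divisor and $b=c/|S(v)|$ for the second. Let $v$ be regular for the cap $b$. Then for every large $t_0$ there is a nonempty open set of values of $w_{t_0}$ from which $S_t=S(v)$ for all $t\ge t_0$ and $v_t\to v$.*

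**Remark.** Take the binary linear model with the first divisor. By (S2), for almost every data set and all but finitely many $c$, every nonzero point of $Z_{c/n}$ is regular. The nonzero limits of Dash, over all starting times and points, are then exactly the nonzero points of $Z_{c/n}$.

The cap has two direct consequences.

**Corollary 1.** *Let $v\in Z_b\setminus\{0\}$.*

1. *Choose $g_a\in\partial\psi_a(v)$ for all triples of kept pairs, using for tight triples the vectors that represent $v$. Suppose that $\|g_a\|\le R$. Then $v$ is the least-norm solution of the linear constraints $\langle g_a,u\rangle\ge L$. If the constraints of any $j$ examples are deleted, the new least-norm solution $v'$ satisfies $\langle g_a,v'\rangle\ge L-jbR^2$ for all these triples, including the deleted ones.*
2. *In the binary linear model, $\sin^2\angle(v,e)\le b\,\|X(I-ee^\top)\|^2$ for every unit vector $e$.*

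In the binary linear model with $b\max_i\|x_i\|^2<1$, part 1 says that the SVM of the kept examples has zero leave-one-out error. No kept label is then memorized in the leave-one-out sense of Feldman (2020). The link between multipliers and leave-one-out error is due to Jaakkola and Haussler (1999). For a network, part 1 concerns its linearization at $v$.

## 6 Case Study: Correcting Memorized Pseudo Labels

### 6.1 Data and Model

Let $x_i=y_i\mu+\xi_i$, with true labels $y_i=\pm1$, independent $\xi_i\sim N(0,I_d)$, and $\|\mu\|^2=\lambda d/n$ for a fixed $\lambda>0$. We work in the high-dimensional regime studied by Chatterji and Long (2021):
$$d\ge Cn^2\log(2n/\delta).\tag{4}$$
The constant $C$ depends only on the parameters fixed at the start of each theorem. We use the binary linear model, recomputed labels, the divisor $|B_t|$, and a constant step $\eta\le n/((1+\lambda)d)$. A schedule is summarized by
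$$\kappa=\lim_{t\to\infty}\frac{\eta d}{n}\,t\rho_t\in[0,\infty].\tag{5}$$

### 6.2 Results

For $\kappa=\infty$, Section 3.2 shows that all $2^n$ labelings are limits. A critical schedule leaves at most two.

**Theorem 3.** *Fix $\lambda>0$ and $\kappa\in(0,1)$. Under (4), the following holds with probability at least $1-\delta$ over the data. Let $\rho_t$ decrease strictly and equal $\kappa n/(\eta dt)$ for large $t$. From any $w_1$ and with any batch sizes, almost surely Dash either halts or eventually predicts the labeling $y$ or $-y$.*

Now let $\hat y$ be initial pseudo labels, of which exactly $qn$ are correct. The wrong ones may be chosen after seeing the data. A warm-up of $T_0$ gradient steps of size $\eta$ on all pairs $(x_i,\hat y_i)$, from any fixed start, produces $w_1$. For large $T_0$, this model fits every wrong label with high confidence. We then run full-batch Dash. Put
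$$\kappa_-=\frac1{1+\lambda q},\qquad\kappa_+=\frac{1+2\lambda q}{1+\lambda}.$$

**Theorem 4.** *Fix $\lambda>0$, $q\in(1/2,1)$ and $\kappa\in[0,\infty]\setminus\{\kappa_-,\kappa_+\}$. Under (4), with probability at least $1-\delta$, the following holds for every such $\hat y$, every nonincreasing schedule satisfying (5), and all sufficiently large $T_0$.*

1. *If $\kappa_-<\kappa<\kappa_+$, then eventually all $n$ predictions are correct. The selected examples are eventually exactly those with $\hat y_i=y_i$, and $w_t/\log t$ converges to their SVM.*
2. *Otherwise the prediction is $\hat y$ at every step, so no wrong label is ever corrected.*

**Remark.** The interval always contains 1, so the choice $\rho_t\sim n/(\eta dt)$ needs no knowledge of $\lambda$ or $q$. Fixed thresholds, geometric thresholds, and $t^{-\nu}$ for $\nu\ne1$ all fall under part 2. The schedule is fixed before $T_0$, so the theorem does not address thresholds calibrated to the losses at the end of the warm-up.

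## 7 Conclusion

A falling loss threshold acts as a regularizer whose strength is set by its speed. At the critical speed it caps the multiplier of every example and discards those that would need more. Our results are asymptotic and do not include momentum or weight decay. For nonlinear networks we characterize all limit points, and we leave open whether there is always only one.

## Appendix A. Proof of Theorem 1

We use three standard consequences of Assumption 1.

**(F1)** The map $\partial\psi_a$ is locally bounded, has compact convex values, and has a closed semialgebraic graph.

**(F2)** For $r>0$ we have $\partial\psi_a(rw)=r^{L-1}\partial\psi_a(w)$. Also $\langle g,w\rangle=L\psi_a(w)$ for all $g\in\partial\psi_a(w)$ (Lyu and Li, 2020).

**(F3)** For every absolutely continuous curve $V$ and almost every $\tau$, we have $\frac{d}{d\tau}\psi_a(V(\tau))=\langle g,\dot V(\tau)\rangle$ for all $g\in\partial\psi_a(V(\tau))$ (Davis et al., 2020, Theorem 5.8).

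### A.1 Properties of the Rescaled Iterates

If example $i$ is selected, let $\pi_{t,i}$ be its number of occurrences in $B_t$ divided by $D_t$. Otherwise let $\pi_{t,i}=0$. Then $\sum_i\pi_{t,i}\le1$. For $a=(i,y,k)$ put
$$\beta_{t,a}=c_t\,\pi_{t,i}\,I\big((i,y)\in S_t\big)\,s_a(w_t)/\rho_t .$$
By (1)–(3) and (F2),
$$v_{t+1}=v_t+h_t(G_t-v_t),\qquad G_t=\sum_a\beta_{t,a}g_{t,a},\qquad g_{t,a}\in\partial\psi_a(v_t).\tag{6}$$
We have $h_t\to0$. Also $\sum_th_t=\infty$, because $\prod_{s<t}(1-h_s)=r_1/r_t\to0$.

At most one label of each example is selected, $\sum_{k\ne y}s_a=1-e^{-f_{iy}}\le f_{iy}$, and $s_a\le e^{-\psi_a}$. Hence
$$\sum_{y,k}\beta_{t,(i,y,k)}\le c_t\pi_{t,i},\qquad \beta_{t,a}\le c_t\pi_{t,i}\,e^{-m_t(\psi_a(v_t)-1)}.\tag{7}$$
A selected pair satisfies $e^{-\psi_{iy}(w_t)}\le e^{\rho_t}-1\le2\rho_t$, so
$$(i,y)\in S_t\ \Longrightarrow\ \psi_{iy}(v_t)\ge1-(\log2)/m_t.\tag{8}$$

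Let $\bar c=\sup_tc_t$ and $A_0=L\bar c(1+3K)$. Let $\Gamma$ bound all subgradients of all $\psi_a$ on the closed unit ball.

**Lemma 1.** *If $R^2\ge\max\{1,4A_0\}$, $\|v_t\|\le R$, and $2h_t\bar c^2\Gamma^2\le R^{4-2L}$, then $\|v_{t+1}\|\le R$.*

*Proof.* Use (F2), (7), the inequality $ze^{-m_tz}\le1/m_t$, and $m_t>1/3$:
$$\langle v_t,G_t\rangle\le L\sum_a\beta_{t,a}+L\sum_a\beta_{t,a}(\psi_a(v_t)-1)_+\le Lc_t(1+K/m_t)\le A_0 .$$
Also $\|G_t\|\le\bar c\,\Gamma R^{L-1}$. By (6),
$$\|v_{t+1}\|^2\le(1-h_t)R^2+2h_tA_0+h_t^2\bar c^2\Gamma^2R^{2L-2}\le R^2.\qquad\square$$

Since $h_t\to0$, the lemma shows that $v_t$ is bounded unless $\|v_t\|\to\infty$. If $L\le2$, its condition on $h_t$ eventually holds for all $R\ge1$ at once, so $v_t$ is always bounded. For $L\ge3$, take $R^2=\max\{1,4A_0,\|v_1\|^2\}$ to obtain the sufficient condition in the theorem.

### A.2 Analysis of the Limiting Dynamics

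We compare (6) with the differential inclusion
$$\dot V\in-V+\mathcal N_b(V).\tag{9}$$
The key point is that the force exerted by the examples is orthogonal to the motion, however often they enter and leave the selected set.

**Lemma 2.** *Every solution of (9) satisfies $\frac{d}{d\tau}\|V\|^2=-2\|\dot V\|^2$ almost everywhere. The norm takes finitely many values on $Z_b$.*

*Proof.* Let $V$ be any absolutely continuous curve. The derivative of $\psi_a(V(\tau))$ vanishes almost everywhere on the level set $\{\tau:\psi_a(V(\tau))=1\}$. By (F3), for almost every $\tau$,
$$\langle\dot V,\nu\rangle=0\quad\text{for all }\nu\in\mathcal N_b(V).\tag{10}$$
For a solution of (9), take $\nu=\dot V+V$. This gives the first claim.

The set $Z_b$ is semialgebraic by (F1) and the Tarski–Seidenberg theorem. It is therefore a finite union of connected $C^1$ manifolds. Along a piecewise $C^1$ curve in one of them, take $\nu=V$ in (10). This shows that the norm is constant on each manifold. $\square$

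**Lemma 3.** *Let $t_j\to\infty$. For each $j$ take a run, with arbitrary batches, such that the points $v_{t_j}$ are bounded in $j$. Let $V_j$ be the piecewise linear curve passing through $v_t$ at time $\sum_{s=t_j}^{t-1}h_s$. Then the $V_j$ are uniformly Lipschitz for large $j$, and a subsequence converges uniformly on $[0,1]$ to a solution of (9) with $b=c$. For almost every single run, all limits obtained from it solve (9) with $b=c/N$.*

*Proof.* Lemma 1 and (6) give uniform bounds on $V_j$ and $\dot V_j$. Pass to a subsequence with uniform limit $V$.

View $(\beta_{t,a},\beta_{t,a}g_{t,a})$ as a step function of $\tau$. These functions are bounded, so along a further subsequence they converge weakly in $L^2$ to some $(\alpha_a,\nu_a)$. Then $\dot V=-V+\sum_a\nu_a$.

Define a closed convex cone by
$$C_a(\tau)=\{(\alpha,\alpha g):\alpha\ge0,\ g\in\partial\psi_a(V(\tau))\}$$
if $a$ is tight at $V(\tau)$, and by $C_a(\tau)=\{0\}$ otherwise. For each $\tau$, the distance from the step function to $C_a(\tau)$ tends to zero. For tight $a$ this follows from (F1). For other $a$, either $\psi_a(V(\tau))>1$ and (7) applies, or $\psi_{iy}(V(\tau))<1$ and (8) applies.

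By Mazur's lemma, suitable convex combinations of tails of the sequence converge almost everywhere to the weak limit. Hence $(\alpha_a,\nu_a)\in C_a(\tau)$ almost everywhere. Since $\pi_{t,i}\le1$, the first bound in (7) gives $\alpha_i\le c$. This proves (9) with $b=c$.

For a single run, let $\bar\pi_{t,i}$ be the conditional mean of $\pi_{t,i}$ given the past. For the first divisor, $\bar\pi_{t,i}\le1/n$. For the second, the selected examples have exchangeable weights with sum at most 1, so $\bar\pi_{t,i}\le1/\max\{1,|S_t|\}$. In both cases $\bar\pi_{t,i}\le1/N$ eventually.

The martingale $\sum_th_t(\pi_{t,i}-\bar\pi_{t,i})$ converges almost surely, because $\sum_th_t^2<\infty$. On this event, (7) gives $\int_J\alpha_i\,d\tau\le c|J|/N$ for every interval $J$. Thus $\alpha_i\le c/N$ almost everywhere. $\square$

**Lemma 4.** *For $0\le\ell_1<\ell_2$ there is a $t_0$ such that no run has $\|v_s\|\le\ell_1$ and $\|v_t\|\ge\ell_2$ with $t_0\le s<t$.*

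*Proof.* By Lemma 2, choose $\ell\in(\ell_1,\ell_2)$ that is not the norm of a point of $Z_c$. Suppose that there are arbitrarily late crossings from $\ell_1$ to $\ell_2$. In the $j$-th crossing, let $t_j$ be the last time with norm at most $\ell$, and apply Lemma 3.

The curves are uniformly Lipschitz, so the time they need to reach $\ell_2$ is bounded away from zero. The limit thus satisfies $\|V(0)\|\le\ell\le\|V(\tau)\|$ on an initial interval. By Lemma 2, $V$ is constant there. Hence $V(0)\in Z_c$ and $\|V(0)\|=\ell$, a contradiction. $\square$

### A.3 Completing the Proof

Consider a bounded run. By Lemma 4, $\|v_t\|$ converges. If $v_{t_j}\to v$, the limit curve in Lemma 3 has constant norm, so it is constant by Lemma 2. Therefore $v\in Z_{c/N}$, which proves part 1.

If $v_t\to0$, then (8) shows that $S_t$ is eventually empty. Since $Z_0=\{0\}$, this proves part 2.

In a linear model, a point of $Z_b$ solves its tight equations and lies in the span of their normals. It is therefore determined by its tight set, so $Z_b$ is finite. Since $v_{t+1}-v_t\to0$, the set of limit points is connected. This proves part 3. $\square$

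## Appendix B. Proof of Theorem 2

Let $Q$ be the Gram matrix of $(g_a)_{a\in\mathcal T}$. It is positive definite, and $Q\alpha=L\mathbf 1$ by (F2). For $a\in\mathcal T$ define
$$u_{t,a}=\psi_a(w_t)-m_t-\log(b/\alpha_a),\qquad \Phi(u)=u^\top Q^{-1}u .$$
Fix $\varepsilon>0$ such that $\Phi(u)\le\varepsilon$ implies $e^{\|u\|_\infty}\max_i\alpha_i<b$.

**Step 1: the selected set does not change near $v$.** Suppose that $\|v_t-v\|\le\delta$ and $\Phi(u_t)\le\varepsilon$. Below, $o(1)$ is uniform under these conditions as $\delta\to0$ and $t\to\infty$.

Pairs outside $S(v)$ are rejected, by (8). For a triple of a kept pair, $e^{-\psi_a(w_t)}/\rho_t$ equals $(\alpha_a/b)e^{-u_{t,a}}$ if $a\in\mathcal T$, and is $o(1)$ otherwise. Since $f_{iy}\le\sum_ke^{-\psi_a}$, the choice of $\varepsilon$ gives $S_t=S(v)$. Using $s_a=e^{-\psi_a}e^{-f_{iy}}$, we obtain
$$G_t=\sum_{a\in\mathcal T}\alpha_ae^{-u_{t,a}}g_a+o(1).$$

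Put $\Delta_t=m_{t+1}-m_t$, which tends to zero. We have $w_{t+1}-w_t=(r_{t+1}-r_t)G_t$ and $r_t^{L-1}(r_{t+1}-r_t)\sim\Delta_t/L$. By (F1), all subgradients of $\psi_a$ near $v$ equal $g_a+o(1)$. The mean value theorem for Clarke subgradients therefore gives
$$u_{t+1}-u_t=\frac{\Delta_t}L\big(Q\varphi(u_t)+o(1)\big),\qquad\varphi_a(u)=\alpha_a(e^{-u_a}-1).$$
It follows that
$$\Phi(u_{t+1})-\Phi(u_t)=\frac{2\Delta_t}L\big(\langle u_t,\varphi(u_t)\rangle+o(1)\big).$$
On the compact set $\varepsilon/2\le\Phi\le\varepsilon$, the inner product is negative and bounded away from zero. From $\Phi\le\varepsilon/2$, one step is too small to exceed $\varepsilon$. So $\Phi(u_{t+1})\le\varepsilon$ whenever $\delta$ is small and $t$ is large.

**Step 2: the run stays near $v$.** Shrink $\delta$ so that $v$ is the unique minimizer of the norm on
$$\mathcal M=\{z:\|z-v\|\le2\delta,\ \psi_a(z)=1\text{ for all }a\in\mathcal T\}.$$
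Choose $\|v\|<\ell_1<\ell_2$ with two properties:

- every $z\in\mathcal M$ with $\|z-v\|\ge\delta$ has $\|z\|>\ell_2$;
- no point of $Z_c$ has norm in $(\|v\|,\ell_2]$.

This is possible by compactness and Lemma 2. Start in the open set
$$\|v_{t_0}-v\|<\delta,\qquad\|v_{t_0}\|<\ell_1,\qquad\Phi(u_{t_0})<\varepsilon .$$
For large $t_0$ it contains $v_{t_0}=v+e/m_{t_0}$, where $e$ solves $\langle g_a,e\rangle=\log(b/\alpha_a)$ for $a\in\mathcal T$.

By Lemma 4, $\|v_t\|<\ell_2$ for all $t\ge t_0$. Suppose that the run first leaves the $\delta$-ball at time $t$. Then $\delta<\|v_t-v\|\le2\delta$, and Step 1 gives $\psi_a(v_t)=1+O(1/m_{t_0})$ for $a\in\mathcal T$. For large $t_0$, compactness and the first property force $\|v_t\|>\ell_2$, a contradiction.

Thus Step 1 applies forever. By Theorem 1, each limit point lies in $Z_c\cap\mathcal M$ and has norm at most $\ell_2$. By the second property its norm is at most $\|v\|$, so it equals $v$. $\square$

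## Appendix C. Proof of Corollary 1

For part 1, let $P$ be the polyhedron defined by the remaining constraints. Let $z$ be the sum of $\alpha_ag_a$ over the deleted triples, so that $\|z\|\le jbR$. By (F2), $v\in P$, and $v-z$ is a nonnegative combination of the $g_a$ whose constraints are active at $v$. Hence $v$ is the projection of $z$ onto $P$. For $j=0$ this is the first claim. In general $v'$ is the projection of 0, so $\|v-v'\|\le jbR$, and the bound follows.

For part 2, write $v=X^\top\omega$ with $|\omega_i|=\alpha_i$. Then $\|v\|^2=\sum_i\alpha_i$, so $\|\omega\|^2\le b\|v\|^2$. Therefore
$$\|(I-ee^\top)v\|^2\le b\,\|X(I-ee^\top)\|^2\,\|v\|^2.\qquad\square$$

## Appendix D. Proofs of Theorems 3 and 4

For a labeling $\hat y$, put $\sigma_i=\hat y_iy_i$ and $H_{ij}=\hat y_i\hat y_j\langle x_i,x_j\rangle/d$. Then
$$H=H_0+E,\qquad H_0=I+\frac\lambda n\sigma\sigma^\top,$$
where
$$d\,|E_{ij}|=\big|\langle\xi_i,\xi_j\rangle-d\,I(i=j)+y_i\langle\mu,\xi_j\rangle+y_j\langle\mu,\xi_i\rangle\big|.$$
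The right side does not depend on $\hat y$. By Gaussian and Bernstein tail bounds, with probability at least $1-\delta$ all entries of $E$ are $O(\sqrt{\log(2n/\delta)/d})$. For any fixed small $\zeta>0$, a large enough $C$ in (4) therefore gives
$$\max_i\sum_j|E_{ij}|\le\zeta\quad\text{for every }\hat y .$$
We work on this event. In particular $\|X\|^2\le d(1+\lambda+\zeta)$, so the step size meets the condition of Section 3.2.

### D.1 Proof of Theorem 3

Here $c=\kappa n/d$. By Theorem 1, the run halts or $v_t\to v\in Z_{\kappa/d}\setminus\{0\}$. Write $v=d^{-1}\sum_j\omega_jy_jx_j$ with $|\omega_j|\le\kappa$, and put $W=(\lambda/n)\sum_j\omega_j$. Then
$$y_i\langle v,x_i\rangle=\omega_i+W+e_i,\qquad|e_i|\le\zeta .$$
The left side equals $\operatorname{sign}\omega_i$ whenever $\omega_i\ne0$.

Replacing $v$ by $-v$ if necessary, assume that some $\omega_i>0$. Then $W\ge1-\kappa-\zeta>0$. A negative $\omega_j$ would similarly force $W<0$, so all $\omega_j\ge0$. Hence $y_i\langle v,x_i\rangle\ge1-\kappa-2\zeta>0$ for every $i$. $\square$

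### D.2 Properties of the Warm-up

We turn to Theorem 4. We choose $\zeta$ first and then take $T_0$ large. Constants in $O(\cdot)$ depend only on $\lambda,q,\kappa$. Constants in $O_*(\cdot)$ may depend on everything except $t$ and $T_0$.

Let $\mathcal A=\{i:\sigma_i=1\}$ and $\mathcal B=\{i:\sigma_i=-1\}$. Define
$$M_{t,i}=\hat y_i\langle w_t,x_i\rangle,\qquad z_{t,i}=\frac{\eta d}n\cdot\frac t{1+e^{M_{t,i}}},\qquad\kappa_t=\frac{\eta d}n\,t\,(1-e^{-\rho_t})\to\kappa .$$
Example $i$ is selected with label $\hat y_i$ exactly when $z_{t,i}\le\kappa_t$. Let $\bar z_t$ be $z_t$ with all other entries set to zero. As long as no example is selected with the opposite label,
$$M_{t+1}-M_t=H\bar z_t/t.\tag{11}$$

We have $H_0^{-1}=I-\frac{\lambda}{n(1+\lambda)}\sigma\sigma^\top$, whose absolute row sums are at most 2. The vector $\alpha^0=H_0^{-1}\mathbf 1$ equals $\kappa_+\in(1,2)$ on $\mathcal B$ and $2-\kappa_+$ on $\mathcal A$. Thus $\alpha:=H^{-1}\mathbf 1=\alpha^0+O(\zeta)$ is positive. Every example is therefore a support vector for $\hat y$, with multiplier $\alpha_i/d$.

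Let $t_1$ be the first time at which some pair $(i,\hat y_i)$ is rejected. Until then Dash continues the warm-up, so (S2) gives
$$z_{t,i}=\frac t{T_0+t}\,\alpha_i\,(1+o(1))\qquad(t\le t_1),\tag{12}$$
uniformly in $t$ as $T_0\to\infty$. Since each $\kappa_t$ is positive, $t_1\to\infty$ as $T_0\to\infty$.

### D.3 Schedules outside the Interval

If $\kappa>\kappa_+$, then (12) gives $z_{t,i}\le\kappa_++O(\zeta)<\kappa_t$ for all large $t\le t_1$. Hence $t_1=\infty$, and no prediction changes.

Now let $\kappa<\kappa_-$. By (12), $M_{1,i}=\log T_0+O_*(1)$. While all margins are within 1 of these values, each step changes them by $O_*(1/T_0)$. They therefore stay that close until time $\varepsilon T_0$, for some $\varepsilon>0$ independent of $T_0$.

From that time on, since $q>1/2$,
$$|(H\bar z_t)_i|\le\kappa_t(1+\lambda q+\zeta)\le1-\omega$$
for a constant $\omega>0$. As long as the margins are positive, (11) gives
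$$|M_{t,i}-\log T_0|\le(1-\omega)\log\frac t{\varepsilon T_0}+O_*(1).$$
Selection at time $t$ requires a margin of at least $\log t-O_*(1)$. So there is an integer $B$, independent of $T_0$, such that nothing is selected at time $BT_0$. Until then all margins equal $\log T_0+O_*(1)$ and are positive. Since $\rho_t$ is nonincreasing, the run has halted. This proves part 2.

### D.4 Schedules inside the Interval

Let $\kappa_-<\kappa<\kappa_+$. By (12), $t_1$ is finite. Take $T_0$ so large that for $t\ge t_1-1$ we have $|\kappa_t-\kappa|\le\zeta$ and $1/t\le\zeta^2$. By (11) and the definition of $z_{t,i}$, we may also assume that
$$t\log\frac{z_{t+1,i}}{z_{t,i}}=1-(H\bar z_t)_i+O(\zeta)\qquad\text{whenever }z_{t,i}\le2\kappa.\tag{13}$$
Applying (12) at times $t_1-1$ and $t_1$ gives $z_{t_1}=(\kappa/\kappa_+)\alpha^0+O(\zeta)$. Its entries are $\kappa+O(\zeta)$ on $\mathcal B$ and $\kappa_0+O(\zeta)$ on $\mathcal A$, where $\kappa_0=\kappa(2-\kappa_+)/\kappa_+<\kappa$.

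**Step 1: all wrong labels are rejected.** Let $\varepsilon>0$ be small in terms of $\lambda,q,\kappa$, and suppose that $\|z_t-z_{t_1}\|_\infty\le\varepsilon$. Then all margins are positive and all of $\mathcal A$ is selected. The entries of $H_0$ within $\mathcal B$ are nonnegative, so for $i\in\mathcal B$,
$$(H\bar z_t)_i\le(H_0z_t)_i+O(\zeta)\le\kappa/\kappa_++O(\varepsilon+\zeta).$$
By (13), each $\log z_{t,i}$ with $i\in\mathcal B$ grows by at least $(1-\kappa/\kappa_+)/(2t)$ per step. Every $\log z_{t,i}$ changes by $O(1/t)$ per step.

There is therefore a time $t_2$, with $\log(t_2/t_1)=O(\zeta)$, at which $z_{t_2,i}>\kappa+\zeta$ for all $i\in\mathcal B$. Up to that time $z_t$ has moved by $O(\zeta)<\varepsilon$, which justifies the supposition.

We now show by induction that for $t\ge t_2$ exactly $\mathcal A$ is selected. Let $Z_t$ be the mean of $z_{t,i}$ over $\mathcal A$. While the claim holds,
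$$(H\bar z_t)_i=\begin{cases}z_{t,i}+\lambda qZ_t+O(\zeta),&i\in\mathcal A,\\-\lambda qZ_t+O(\zeta),&i\in\mathcal B.\end{cases}\tag{14}$$

**Step 2: the correct labels stay selected.** Fix a compact interval $J\subset(0,\kappa)$ with $\kappa_0$ and $\kappa_-$ in its interior. We show that, for a large constant $B=B(\lambda,q,\kappa)$, the conditions
$$z_{t,i}\in J,\qquad|\log(z_{t,i}/z_{t,j})|\le B\zeta\qquad(i,j\in\mathcal A)$$
are preserved. They hold at time $t_2$.

By (13) and (14), the increment of $\log(z_{t,i}/z_{t,j})$ is $(z_{t,j}-z_{t,i}+O(\zeta))/t$. For large $B$, it is negative once this logarithm exceeds $B\zeta/2$. The increment of $\log z_{t,i}$ is $(1-z_{t,i}/\kappa_-+O(B\zeta))/t$. For small $\zeta$, it points into $J$ near both endpoints. All increments are $O(\zeta^2)$, so both conditions persist. In particular, $\mathcal A$ stays selected.

**Step 3: the wrong labels flip and do not return.** For $i\in\mathcal B$, (11) and (14) show that $M_{t,i}$ decreases by at least $\lambda q\min J/(2t)$ per step. Hence $z_{t,i}$ increases, and the label $\hat y_i$ stays rejected.

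For any $j\in\mathcal A$, the sum $M_{t,i}+M_{t,j}$ has the positive increment $(z_{t,j}+O(\zeta))/t$. It equals $2\log t_2+O_*(1)$ at time $t_2$. Also $M_{t,j}=\log t+O_*(1)$, by Step 2. Therefore
$$-M_{t,i}\le\log t-2\log t_2+O_*(1).$$
Selection with the opposite label would require $-M_{t,i}\ge\log t-O_*(1)$, which is impossible for large $T_0$. This completes the induction.

Finally, $M_{t,i}\to+\infty$ on $\mathcal A$ and $M_{t,i}\to-\infty$ on $\mathcal B$, so all predictions are eventually correct. From time $t_2$ on, the run is gradient descent on $\mathcal A$, and (S1) identifies its limit. $\square$
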